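# Nash Equilibria in Two-Action Games with One-Dimensional Feedback

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a two-action graphical game on a rooted tree, each subtree is affected by the rest of the game through a single number, the mixed strategy of its parent. The dynamic-programming algorithms for trees rest on this fact. We ask whether such one-dimensional feedback makes exact equilibria tractable. Call a game *hierarchical* if each player is affected only by its parent and its descendants.

We prove that finding an exact Nash equilibrium of a two-action hierarchical polymatrix game is PPAD-complete. This holds when the tree is a path with legs of length two, rooted at one end, and players observe descendants only within a fixed distance. With legs of length one the problem is solvable in polynomial time. The same method gives a quadratic algorithm for ordinary two-action graphical games of pathwidth 1. The hardness proof builds a majority vote out of the given End of the Line instance and uses it to carry out a counting argument inside the game. The case of general trees in which players observe only their neighbours is not settled here.

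**Keywords:** Graphical games, Nash equilibrium, PPAD-completeness, hysteresis

## 1. INTRODUCTION

Approximate fixed points can be found by bisection in dimension one, whereas the problem is PPAD-complete in dimension two [3]. Games often follow the same pattern. Rank-1 bimatrix games are solved by a search over one parameter [1]. The hardness proofs for games on thin graphs compute a Brouwer function and feed its value back to the input, using three coordinates in [6] and two in [5]. We show that one fed-back number is enough for PPAD-hardness.

### 1.1 Background

Kearns, Littman and Singh [11] solve two-action games on trees by tabulating the equilibria of each subtree against the strategy of its parent. Elkind, Goldberg and Goldberg [6] obtained a quadratic algorithm for paths. They also showed that two-pass algorithms of this kind need exponential time on a family of trees $\mathcal T_K$ of pathwidth 2. The tree $\mathcal T_K$ has a *spine* $V_0,\dots,V_K$ and is rooted at $V_K$. For $k\ge1$, the vertex $V_k$ has an extra child $T_k$, which has a child $S_k$. Their paper leaves open both pathwidth 1 and general bounded-degree trees.

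Deligkas, Fearnley and Savani [5] later proved PPAD-hardness for polymatrix games on trees with twenty actions and on paths with four hundred. With two actions, finding an equilibrium on a tree amounts to intersecting planar curves. For curves parametrized by circuits, that problem is UEOPL-hard, and its exact complexity is left open in [8].

### 1.2 Our Results

A game whose players are the vertices of a rooted tree is *hierarchical* if each payoff depends only on the actions of the player, its parent and its descendants. It has *reach* $R$ if only descendants within distance $R$ matter. Reach 1 gives the usual graphical games on trees. For any reach, a subtree of a two-action game sees the outside through one number $w$. By Browder's theorem [2], a connected set of its equilibria then runs from $w=0$ to $w=1$, which is the property behind the breakpoint policies of [6].

**THEOREM 1.** *There is a constant $R$ such that finding an exact Nash equilibrium is PPAD-complete for two-action hierarchical polymatrix games of reach $R$ on the trees $\mathcal T_K$.*

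These games have bounded degree and bounded pathwidth, and only one number crosses each cut of the tree in the downward direction. Legs of length two are needed, unless PPAD is easy. Recall that a *caterpillar* is a spine with leaves attached, and that a graph has pathwidth at most 1 exactly when its components are caterpillars.

**THEOREM 2.** *An exact Nash equilibrium can be found in polynomial time for*

*(a) two-action graphical games on $n$-vertex graphs of pathwidth 1, using $O(n^2)$ arithmetic operations and payoff look-ups;*

*(b) two-action hierarchical polymatrix games of any reach on caterpillars rooted at an end of the spine.*

Part (a) extends the bound of [6] from paths to pathwidth 1. It does so without constructing breakpoint policies. Theorem 2 is proved in Section 3.

The proof of Theorem 1 starts from the observation that a leg of length two is a *relay*: its response curve is the Z-shaped curve of [6, Section 3]. Section 4 develops a way to program with relays. Section 5 uses the End of the Line instance to build a vote among three candidates, which can fail only by exposing a solution. Section 6 uses the vote to apply the distributive law to exponentially large formulas, and thereby executes a parity argument.

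Two older ideas guide the construction. In universal algebra, a Mal'cev operation together with Jónsson terms gives a majority operation, and a majority operation gives distributivity [10, 13]. Our relays act like the former, and the rows of our table in Section 5 act like Jónsson terms. The final descent is a prover–adversary argument in the style of Pudlák and Buss [14]. No results from these areas are needed.

## 2. PRELIMINARIES AND NOTATION

All payoffs are rational. A strategy is the probability $v\in[0,1]$ of action 1. The *incentive* $\Delta$ of a player is its expected payoff for action 1 minus that for action 0. A profile is a Nash equilibrium if, for every player, $\Delta>0$ implies $v=1$ and $\Delta<0$ implies $v=0$.

Incentives are multilinear in the other players' strategies. In a polymatrix game they are affine, and any affine incentives can be realized. Finding an exact equilibrium of a polymatrix game is in PPAD [7].

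We reduce from the PPAD-complete problem END OF THE LINE [4, 12]. Successor and predecessor circuits describe a loopless directed graph on $\{0,\dots,N-1\}$, where $N=2^n$, with in-degrees and out-degrees at most 1. Vertex 0 has an outgoing edge and no incoming edge. A *solution* is any other vertex of total degree 1.

## 3. FINDING EQUILIBRIA ON A CATERPILLAR

We first prove Theorem 2(a). Let the spine be $V_0,\dots,V_K$. A *state* of $V_i$ is a triple $x=(u,v,\ell)$ of strategies for $V_{i-1}$, $V_i$ and the leaves of $V_i$. Write $\Delta_i(x,w)$ for the incentive of $V_i$ when $V_{i+1}$ plays $w$. For $i=0$ the variable $u$ is a dummy, and for $i=K$ so is $w$. Let $\ell(v)$ list the leaves' pure best responses to $v$, with ties broken towards 0. We regard 0 as having sign $+$.

Starting from $i=K$, we define a *push* $P_i(x)\in\{+,-\}$ and an interval $I(x)$. If $\Delta_i(x,0)$ and $\Delta_i(x,1)$ have the same sign, that sign is the push and $I(x)=[0,1]$. Otherwise let $w^*$ be the zero of $\Delta_i(x,\cdot)$.

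- If $P_{i+1}(v,w^*,\ell(w^*))=+$, then $I(x)=[w^*,1]$ and $P_i(x)$ is the sign of $\Delta_i(x,1)$.
- Otherwise $I(x)=[0,w^*]$ and $P_i(x)$ is the sign of $\Delta_i(x,0)$.

Thus $P_i(x)\Delta_i(x,w)$ is nonnegative on $I(x)$ and nonpositive outside it.

A point $(u,v)$ at level $i$ may be *labelled* with $P_i(u,v,\ell(v))$. It may also be labelled $+$ if $v=0$, and $-$ if $v=1$. A *bracket* is an axis-parallel segment, possibly a single point, whose ends can be given opposite labels. Note that $\{v\}\times I(x)$ is a bracket at level $i+1$, with $+$ at its lower end and $-$ at its upper end.

**LEMMA 1.** *Given a bracket at level $i$, we can find a point $(u,v)$ on it and extend it to strategies under which $V_i,\dots,V_K$ and their leaves all play best responses.*

PROOF. Travel along the bracket, pausing to switch a leaf whenever its response changes. This gives a list of states with pure leaves, beginning and ending with the responses $\ell(v)$. Consecutive states differ in one coordinate, and the leaves best-respond on the segments between them. One of three cases occurs.

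1. *All the states have the same push.* Then some end carries a label different from its push. At that state $x$, either $v=0$ and $P_i(x)=-$, or $v=1$ and $P_i(x)=+$. So $V_i$ best-responds for every $w\in I(x)$. Recurse on $\{v\}\times I(x)$.

2. *Two consecutive states with different pushes have strategies $v\ne v'$ for $V_i$.* They have the same incentive function. Hence $w^*$ exists, and the pushes at $(v,w^*)$ and $(v',w^*)$ differ. Recurse on the segment between these points, where $V_i$ is indifferent.

3. *Two consecutive states $x,x'$ with different pushes have the same $v$.* Let $J=I(x)\cap I(x')$ if this is nonempty, and otherwise let $J$ be the closed gap between the two intervals. In either case $\{v\}\times J$ is a bracket, and $\Delta_i(x,w)\Delta_i(x',w)\le0$ on $J$. Recurse to obtain $w\in J$. Then solve a linear equation for a state between $x$ and $x'$ at which $V_i$ is indifferent.

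At $i=K$, case 2 cannot occur and no recursion is needed. □

Apply the lemma to $\{0\}\times[0,1]$ at level 0. There are $O(n)$ listed states in total, and each push costs $O(n)$ operations. Every spine value that arises is obtained from 0, 1 or a leaf's indifference point by $O(n)$ fractional linear maps, whose coefficients come directly from the payoffs. A mixed leaf strategy is computed from two such values and is not reused. All numbers therefore have polynomial length. This proves (a).

For (b), a state records the entire subtree of $V_i$. A bracket is now a segment in any direction, along which all players in the subtree of $V_{i-1}$ best-respond. Pushes, labels, the list of states and case 1 are as before.

Suppose consecutive states $x,x'$ have different pushes, and write $\Delta_i(y,w)=\gamma w+g(y)$ with $g$ affine. If $\gamma=0$, take a zero $y$ of $g$ on $[x,x']$ and recurse on $\{y\}\times[0,1]$, or stop if $i=K$. If $\gamma\neq0$, recurse on
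$$\{(y,w): y\in[x,x'],\ w\in[0,1],\ \Delta_i(y,w)=0\}.$$

To see that this is a bracket, suppose $\gamma>0$ and put $w^*=-g(y)/\gamma$. The push at $y$ is $+$ if $w^*\le0$, is $-$ if $w^*>1$, and otherwise equals the next level's push at $w^*$. So the set is a nonempty segment whose ends can be labelled $P_i(x)$ and $P_i(x')$. For $\gamma<0$ both labels are reversed.

All endpoints solve linear systems with coefficients from the input, so they have polynomial length. This proves Theorem 2. □

## 4. PROGRAMS WITH RELAYS

We use two multivalued gates. The value $\mathrm{step}(h)$ is 0 for $h<0$, is 1 for $h>0$, and is anything in $[0,1]$ for $h=0$. The value $r=\mathrm{relay}(h)$ is any number satisfying one of
$$r=-1,\ h\le1;\qquad -1\le r\le0,\ h=1;\qquad r=0,\ |h|\le1;$$
$$0\le r\le1,\ h=-1;\qquad r=1,\ h\ge-1.$$

A *program* is a list of instructions. Instruction $j$ forms a rational affine combination $x_j$ of the input and earlier outputs, and outputs $x_j$, $\mathrm{step}(x_j)$ or $\mathrm{relay}(x_j)$. A *run* is any consistent assignment of values. The *width* is the largest number of values that must be kept at one time.

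### 4.1 From Programs to Games

**LEMMA 2.** *Given a program of constant width with input $s\in[0,1]$ and output $y$, we can construct in polynomial time a hierarchical polymatrix game of constant reach on some $\mathcal T_K$. Every equilibrium of this game yields a run in which*
$$y=\tfrac12,\qquad\text{or}\quad s=0\text{ and }y>\tfrac12,\qquad\text{or}\quad s=1\text{ and }y<\tfrac12 .$$

PROOF. Give the program a new input $x_0\in[-\frac12,\frac12]$, and begin by computing
$$s=\mathrm{step}(x_0),\qquad z=\mathrm{step}(x_0+\tfrac14)+\mathrm{step}(x_0-\tfrac14)-1.$$
End it with $x_{J-1}=y-\frac12$ and $x_J=z$. Insert copy instructions so that each instruction reads only a bounded distance back. All instructions that lead from $x_0$ to $x_J$ are nondecreasing in their arguments.

Let $K=2J+1$. For a small $\varepsilon>0$, read the strategy of $V_{2j}$ as $v_{2j}=\frac12+\varepsilon^jx_j$. If instruction $j$ has a gate, we place it on the leg of $V_{2j}$. Write $a,b$ for the strategies of $T_{2j},S_{2j}$.

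- For a step, $T_{2j}$ has incentive $x_j$, and the output is $a$.
- For a relay, $T_{2j}$ has incentive $x_j+2b-1$ and $S_{2j}$ has incentive $2a-1$. The output is $2a-1$. Considering $a<\frac12$, $a=\frac12$ and $a>\frac12$ gives exactly the relay law.

Unused leg players have incentive 0.

For $i<K$, give $V_i$ the incentive $v_{i+1}-L_i$. Here $L_i=\frac12$ for even $i$, while $L_{2j-1}$ is $\frac12$ plus $\varepsilon^j$ times the affine expression of instruction $j$. That expression involves only nearby descendants of $V_{2j-1}$. In any profile, the output of instruction $j'$ has magnitude at most $\varepsilon^{-j'}$. So an $\varepsilon$ of polynomial length ensures that $0<L_i<1$ in every profile. Give the root the incentive $-x_J-\varepsilon^Jx_{J-1}$, whose second term has magnitude less than 1.

Consider an equilibrium. If a spine player is pure, all spine players below it play the same pure strategy. Suppose $v_0=0$. Then no spine player plays 1, so $v_{i+1}\le L_i$ for all $i<K$. Monotonicity gives $x_J\le-1$. The root then plays 1, a contradiction. Symmetrically, $v_0\ne1$.

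Hence all spine players are mixed, and so indifferent. The profile describes a run with $z=-\varepsilon^J(y-\frac12)$. Finally, $z<0$ implies $s=0$, and $z>0$ implies $s=1$. □

### 4.2 Tokens

A *name* is a string of polynomial length, stored as an integer. A *token* is an unordered pair $\{u,v\}$ of names. If $u=v$, it *rests* at $u$. Three registers $(A,B,s)$, with $s\in[0,1]$, encode
$$\{A,A\}\text{ if }s=0,\qquad \{A,B\}\text{ if }0<s<1,\qquad \{B,B\}\text{ if }s=1 .$$
A register that does not appear in the token may hold any real number.

We define two nondeterministic operations. All functions that specify them must be computable in polynomial time.

**Walk.** We specify a function $f$ and, for each ordered pair $(u,v)$, a list $f(u)=X_0,X_1,\dots,X_4=f(v)$, constant when $u=v$. The token $\{u,v\}$ becomes some $\{X_j,X_{j+1}\}$ or $\{X_j,X_j\}$, for one of its two orderings. Shorter lists are padded by repetition, and a list given for one ordering is reversed for the other. The list $f(u),f(v)$ is a *renaming*.

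**Dial with $M$ positions.** We specify a *control* $c$ from names to $\{-1,0,1\}$. The input $\{u,v\}$ must not have one control $1$ and the other $-1$. The output consists of names $(x,j)$ with $x\in\{u,v\}$ and $0\le j<M$, subject to two rules.

- If $c(x)=1$ then $j=M-1$, and if $c(x)=-1$ then $j=0$.
- Either the two positions are equal, or the output is a *turn* $\{(w,j),(w,j+1)\}$. In a turn, $c(w)=0$ and the other input name has control $\gamma\ne0$. Moreover, $j$ is even if $\gamma=1$ and odd if $\gamma=-1$.

**LEMMA 3.** *Walks, and dials with three positions, can be implemented by programs of polynomial size whose width is an absolute constant.*

PROOF. We use three tools.

*Circuits.* A Boolean circuit can be evaluated on integer registers in constant width, by the packing method of [5, 6]. Bits are read from a copy $Q$ of a register, from the top, by $b=\mathrm{step}(Q-2^i+\frac12)$ and $Q\leftarrow Q-2^ib$. Negation is affine, and AND is $\mathrm{step}(a+b-\frac32)$. Gate values are stored as further bits of one register. We require nothing when an input is invalid.

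*Masking.* This AND returns 0 when one argument is 0 and the other is anywhere in $[0,1]$. Applying it bit by bit, we can replace a register by 0 when a flag is 0, even if the register is invalid.

*Robust evaluation.* Consider a Boolean function of constantly many signals in $[0,1]$, and evaluate it as the OR of all its implicants, as in hazard-free circuits [9]. If all ways of rounding the fractional signals give the same value, we obtain that value. Indeed, if the value is 1, the literals of the integral signals form an implicant. If it is 0, every implicant contains a literal equal to 0.

Now suppose that we have computed a point $\xi$ in a grid of constant size and dimension, with at most one non-integer coordinate. Suppose also that each lattice point $e$ determines a name $X(e)$ from $A$ and $B$. We show how to produce a token made of the names of the ends of the grid edge containing $\xi$, or resting at $X(\xi)$ if $\xi$ is a lattice point.

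Let $e$ and $o$ be the ends with even and odd coordinate sum, and let $\tau$ be the distance from $e$ to $\xi$. Compare the coordinates of $\xi$ with all thresholds $j+\frac14$ and $j+\frac34$. Robust evaluation on the results recovers $e$ whenever $\tau<\frac34$, and $o$ whenever $\tau>\frac14$. Compute $A'=X(e)$ and $B'=X(o)$.

Let $s'$ be the parity of the nearest lattice point, computed from thresholds $j+\frac12$. It is 0 for $\tau<\frac12$ and 1 for $\tau>\frac12$. So $(A',B',s')$ is a valid encoding.

For a walk, take $\xi=\sum_{j=1}^4\mathrm{step}(s-j/5)$. Mask $B$ at the lattice point 0 and $A$ at the lattice point 4. This handles the invalid register when $s\in\{0,1\}$.

For a dial, let $b=\mathrm{step}(s-\frac12)$ select between $A$ and $B$. Robustly compute bits $b_+$ and $b_-$ saying that the selected name has control $1$ or $-1$. Put
$$h=2(b_+-b_-),\qquad \xi=\big(\mathrm{step}(s-\tfrac14)+\mathrm{step}(s-\tfrac34),\ 1+\mathrm{relay}(h)\big).$$
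The lattice points $(0,j),(1,j),(2,j)$ receive the names $(A,j),(w,j),(B,j)$, with masking as before. Here $w$ is an input name of control 0 if there is one, and is $A$ otherwise.

We have $h=2c(A)$ for $s<\frac12$ and $h=2c(B)$ for $s>\frac12$. At $s=\frac12$, $h$ lies between these values. Thus the second coordinate of $\xi$ can be fractional only when $s=\frac12$ and the controls differ, and then the first coordinate is 1. Both dial rules now follow from the relay law. □

**LEMMA 4.** *A dial with $3^d$ positions can be implemented by $O(d)$ walks and three-position dials.*

PROOF. We pass from $M$ to $3M$ positions. If the token is $\{w,z\}$ with $c(w)=0$ and $c(z)=\gamma\ne0$, first walk along $w,w^\gamma,z$, where $w^\gamma$ is a new name.

Apply a three-position dial in which $w^\gamma$ has control 0. Then apply an $M$-position dial in which it has control $\gamma$. Old names keep their controls in both. Finally rename $w^\gamma$ to $w$, and combine the positions by
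$$(0,j)\mapsto j,\qquad(1,j)\mapsto2M-1-j,\qquad(2,j)\mapsto2M+j.$$

The first rule is immediate. A turn of the second dial keeps the parity of its smaller position. A turn of the first dial occurs at $w^\gamma$, where the second dial is at its extreme position. It becomes $\{M-1,M\}$ if $\gamma=1$ and $\{2M-1,2M\}$ if $\gamma=-1$. Since $M$ is odd, the parities are correct. □

## 5. A MAJORITY VOTE FROM END OF THE LINE

Fix an instance of END OF THE LINE.

**LEMMA 5.** *There is a table over $\{1,2,3\}$ whose dimensions are powers of 3 of size $2^{O(n)}$, whose entries are computable in polynomial time, and which has the following properties. Rows and columns are numbered from 0.*

1. *The first row is all 3s and the last row is all 1s.*
2. *A row contains either no 2s or exactly two adjacent 2s. Their location is computable in polynomial time.*
3. *Rows $j$ and $j+1$ have their 3s in the same columns if $j$ is even, and their 1s in the same columns if $j$ is odd, except at* faults. *From the row and column of a fault we can compute a solution in polynomial time.*

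PROOF. Add isolated vertices until there are $N'$ vertices and $M=2N'-1$ is a power of 3. Let $\pi(u)$ be the successor of $u$ and $\rho(u)$ its predecessor, each taken to be $u$ when it does not exist. Then $\pi(u)\neq0$ for all $u$. If $u$ is not a solution then $\rho(\pi(u))=u$. If $v\ne0$ is not a solution then $\pi(\rho(v))=v$.

For $0\le u\le N'$ define a binary word $W_u$ of length $M$. Position $2u'$ holds 1 exactly when $u'\ge u$. For $v\ge1$, position $2v-1$ holds 1 exactly when $\rho(v)<u$. Thus $W_0=1010\cdots1$, and $W_{N'}$ is its complement.

Exchange positions $2u$ and $2\pi(u)-1$ of $W_u$, and compare the result with $W_{u+1}$. If $u$ is not a solution, they agree at these two positions. Any other disagreement is at a position $2v-1$ with $\rho(v)=u$ and $v\ne\pi(u)$, so $v$ is a solution. Thus every disagreement yields a solution.

We go from $W_u$ to $W_{u+1}$ in exactly $2M$ steps. First carry out the exchange by adjacent transpositions, moving one entry across and the other back. Then idle, and in the last step jump to $W_{u+1}$. Any bit of any intermediate word is computable in polynomial time.

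Rewrite every word with 3 where it agrees with $W_0$ and 1 elsewhere. Since $W_0$ alternates, an adjacent transposition does nothing, changes $33$ to $11$, or changes $11$ to $33$. In the last two cases, let $Y$ be the word with $22$ at the changed positions. A step from $W$ to $W'$ contributes four rows:

| Step | Rows |
|---|---|
| $33\to11$ | $W,\ W,\ Y,\ W'$ |
| $11\to33$ | $W,\ Y,\ W',\ W'$ |
| any other step, including a jump | $W,\ W,\ W,\ W$ |

The next row is $W'$ in every case. Finish with enough all-1 rows to make the number of rows a power of 3. The three properties hold by inspection, and faults occur only at jumps. □

We say that a run *exposes* a solution if one of its tokens yields a solution, through a fault or through the last step of Section 6. This can be tested in polynomial time.

**LEMMA 6 (vote).** *Let $c$ map names to $\{0,1,2,3\}$ in polynomial time. There is a sequence of $O(n)$ walks and three-position dials with the following effect on any token $\{u,v\}$ that does not have two different nonzero controls. Unless a solution is exposed, the output consists of names $(x,i)$ with $x\in\{u,v\}$ and $i\in\{1,2,3\}\setminus\{c(x)\}$. If the two indices differ, the output is $\{(w,i),(w,i')\}$, and the third index is $c(u)$ or $c(v)$.*

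PROOF. Choose a row of the table by a dial whose control is $1$ when $c=3$, is $-1$ when $c=1$, and is 0 otherwise.

Choose a column by a second dial, whose control is 0 unless $c=2$. When $c=2$, its control is $-1$ if the chosen row has 2s starting in an odd column, and is $1$ otherwise. Finally replace the row and column by the entry $i$ of the table.

A turn of the row dial occurs at a name with $c=0$, so both column controls are then 0. In every other case the two rows are equal. Hence the precondition of the column dial holds, and at most one dial turns.

If $c(x)=3$ the row is the last, and if $c(x)=1$ it is the first. If $c(x)=2$, the column is an extreme one that avoids the pair of 2s, since the number of columns is odd. So $i\ne c(x)$.

A turn caused by control 3 joins rows $j,j+1$ with $j$ even. Barring a fault, both entries are 3 or neither is. Control 1 is similar. A turn caused by control 2 joins columns $j,j+1$ aligned with the pair of 2s, so both entries are 2 or neither is. □

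A token is *on* a graph if it rests at a vertex or is an edge.

**LEMMA 7.** *Let $G,H$ be graphs whose vertices are names, and let $f_1,f_2,f_3:V(G)\to V(H)$ be computable in polynomial time. Suppose a polynomial-time rule classifies each edge $\{u,v\}$ of $G$ in one of two ways.*

- Ordinary: *all three tokens $\{f_i(u),f_i(v)\}$ are on $H$.*
- Exceptional, *with a specified index $\gamma$ and end $v$: the two tokens with $i\neq\gamma$ are on $H$, and those two maps agree at $v$.*

*Then $O(n)$ operations take any token on $G$ to a token on $H$, and any token resting at $u$ to one resting at some $f_i(u)$, unless a solution is exposed.*

PROOF. Write $f(u)=(f_1(u),f_2(u),f_3(u))$. For a resting token or an ordinary edge, use the walk $(f(u),0),(f(v),0)$. For an exceptional edge, let $g$ be $f(v)$ with entry $\gamma$ replaced by $f_\gamma(u)$, and use
$$(f(u),0),\quad(g,0),\quad(g,\gamma),\quad(f(v),\gamma),\quad(f(v),0).$$
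Apply Lemma 6 with the second component as the control. Then rename each name to the chosen entry of its triple.

On an ordinary edge, and on the first exceptional step, the index is fixed and the resulting token is on $H$. On the second and fourth steps the triple is fixed, and the index can change only between its two equal entries. On the third step the index is not $\gamma$, and the other two entries are equal and fixed. So in the last three cases the result rests at a vertex of $H$. A resting token has only one index and stays at rest. □

## 6. PPAD-COMPLETENESS OF HIERARCHICAL GAMES

### 6.1 Formulas as Networks

Consider a formula built with $\wedge$ and $\vee$ from *atoms*, each true or false. Its *network* has a left and a right terminal. An atom has a midpoint, which is joined to both terminals if the atom is true and is isolated otherwise. Conjunction is series composition, and disjunction is parallel composition. Inner vertices are named by their addresses in the formula.

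Write $\Phi\Rightarrow\Psi$ if polynomially many operations take any token on the network of $\Phi$ to one on the network of $\Psi$, and keep a token resting at a terminal at the corresponding terminal, unless a solution is exposed.

Our formulas will be exponentially large. They are explicit, however: addresses have polynomial length, and all the maps on addresses used below are computable in polynomial time.

**LEMMA 8.** *Let $\Psi$ arise from $\Phi$ by replacing disjoint subformulas $Z\wedge(X\vee Y)$ by $(Z\wedge X)\vee(Z\wedge Y)$. Suppose that we can tell in polynomial time where an address lies relative to these subformulas. Then $\Phi\Rightarrow\Psi$. The same holds for $(X\vee Y)\wedge Z$.*

PROOF. Consider one such subformula, with terminals $p,q$ and middle vertex $m$. Its replacement has two copies $Z_1,Z_2$ of $Z$, with middle vertices $m_1,m_2$. Define three maps that fix $p$, $q$ and everything outside the replaced subformulas, and otherwise act as follows.

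| | inside $Z$ | $m$ | inside $X$ | inside $Y$ |
|---|---|---|---|---|
| $f_1$ | copy in $Z_1$ | $m_1$ | copy in $X$ | $m_1$ |
| $f_2$ | copy in $Z_2$ | $m_2$ | $m_2$ | copy in $Y$ |
| $f_3$ | $q$ | $q$ | $q$ | $q$ |

Edges of $Z$ at $p$ are exceptional with index 3. Edges of $X$ at $q$ are exceptional with index 2, and edges of $Y$ at $q$ with index 1. In each case the specified end is the terminal. All other edges are ordinary. Apply Lemma 7. The mirror image is symmetric. □

A constant number of applications therefore multiplies out a conjunction of two disjunctions with at most four terms each. This can be done at many disjoint places at once.

### 6.2 The Parity Argument

For $0\le u<2N$ and $0\le v<N$, let $\beta(u,v)$ be the parity of the number of edges incident to $v$ whose tail is less than $u$. Arrange the pairs $(u,v)$ lexicographically as the leaves of a complete binary tree of depth $D=2n+1$. Write $w0,w1$ for the children of a node $w$.

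A node of depth at least $n+1$ is a pair $(u,I)$ with $I$ a dyadic interval. A *claim* about it is a bit, meant to be $\sum_{v\in I}\beta(u,v)\bmod2$. Claims about its children *combine* by addition modulo 2.

A node of smaller depth is an interval of values of $u$. A claim about it is a pair $(f,l)$, meant to be the totals for its first and last $u$. Claims $(f,l)$ and $(f',l')$ about its children combine to $(f,l')$. At depth $n+1$ we identify the bit $a$ with the pair $(a,a)$.

For a leaf $w$, let $F(w,a)$ be the atom "$\beta(w)=a$". For other nodes, let
$$F(w,a)=\bigvee_{b,b'\text{ combining to }a}F(w0,b)\wedge F(w1,b').$$
Put $E(w)=\bigvee_aF(w,a)$, and let $\Phi_d$ be the conjunction, in order, of $E(w)$ over the nodes of depth $d$.

**LEMMA 9.** $\Phi_D\Rightarrow\Phi_0$.

PROOF. Multiplying out $E(w0)\wedge E(w1)$ gives the network of $E(w)$, up to renaming. Doing this for all $w$ of depth $d$ gives $\Phi_{d+1}\Rightarrow\Phi_d$. □

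We now descend the tree. A *dispute* consists of claims $a,a'$ about two nodes $w<w'$ of the same depth $d$, subject to the following conditions.

For $d\le n+1$, write $a=(f,l)$ and $a'=(f',l')$. We require one of:

1. $f\ne l$ or $f'\ne l'$;
2. $w'$ immediately follows $w$, and $l\neq f'$;
3. $w$ and $w'$ are the first and last nodes of their depth, and $f=l'$.

For $d\ge n+1$, we require $w=(u,I)$, $w'=(u',I)$, and one of:

4. $u'=u+1$, and $a+a'$ differs in parity from the number of ends in $I$ of the edge leaving $u$ (zero if there is no such edge);
5. $(u,u')=(0,2N-1)$, and $a+a'$ differs in parity from $|I\cap\{0\}|$.

The two definitions agree at depth $n+1$. Let $\Psi_d$ be the disjunction of $F(w,a)\wedge F(w',a')$ over all disputes of depth $d$. At depth 1, if conditions 1 and 2 fail then condition 3 holds. So $\Psi_1$ and $\Phi_0$ have the same network.

**LEMMA 10.** *$\Psi_1\Rightarrow\Psi_D$. Moreover, a term of $\Psi_D$ whose two atoms are true yields a solution.*

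PROOF. Let $d<D$ and multiply out every term of $\Psi_d$. Each new term is a conjunction of four formulas, one for each child of $w$ and $w'$, whose claims combine to $a$ and $a'$. Two of these four claims form a dispute.

- Under condition 1, take the children of a node whose two bits differ. They satisfy condition 1 or 2.
- Under condition 2, take $w1$ and $w'0$.
- Under condition 3, take $w0$ and $w'1$.
- For $d\ge n+1$, use condition 4 or 5 instead. By additivity, the discrepancy persists in one half of $I$.

Contract the networks of the two discarded formulas to points. Map the other two, in order, onto the corresponding term of $\Psi_{d+1}$. This renaming fixes the terminals and sends edges to edges or vertices. Hence $\Psi_d\Rightarrow\Psi_{d+1}$.

At depth $D$ we have $I=\{v\}$. True claims cannot satisfy condition 4, by the definition of $\beta$. If they satisfy condition 5, the degree of $v$ differs in parity from $|\{v\}\cap\{0\}|$. Vertex 0 has degree 1, so $v\ne0$ and $v$ has odd degree. It is a solution. □

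### 6.3 The Reduction

PROOF OF THEOREM 1. Membership in PPAD was noted in Section 2. For hardness we build a program with input $s$.

Start with the registers $(A,B,s)=(0,1,s)$. Apply $D+1$ times the walk that renames $j$ to $2j$ and sends $\{j,j+1\}$ along $2j,2j+1,2j+2$. The token is now on the path $0,1,\dots,2^{D+1}$. It rests at the left end if $s=0$ and at the right end if $s=1$.

The network of $\Phi_D$ has a path of the same length between its terminals, passing through the true atom of each $E(w)$. Since $\beta$ is computable in polynomial time, we can rename the token onto this path. Lemmas 9 and 10 then carry it to the network of $\Psi_D$.

Finally, rename the left terminal to 0 and the right terminal to 1. Rename the inner vertices of a term to 0 if its first atom is true, and to 1 otherwise. An edge whose ends receive different names lies in a term with two true atoms, so it exposes a solution. Let $y$ be the bit of $A$ or $B$ selected by $s$ in the final encoding, evaluated robustly.

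Consider a run that exposes no solution. Its final token rests at 0 or at 1, so $y\in\{0,1\}$. Moreover, input 0 gives $y=0$ and input 1 gives $y=1$. This excludes all three outcomes of Lemma 2.

The program has $O(n^2)$ token operations, each of polynomial size and constant width, and only three registers pass from one operation to the next. Lemma 2 therefore gives, in polynomial time, a game of constant reach on some $\mathcal T_K$. Every equilibrium of that game exposes a solution. □

## 7. OPEN PROBLEMS

The main question of [6] concerns reach 1 on arbitrary bounded-degree trees, and our results do not answer it. Our games send one number down the spine but several numbers up. With reach 1, everything must pass through the two strategies at the ends of an edge. Theorem 1 shows that, unless PPAD is easy, an efficient algorithm for trees has to exploit this limit on the upward direction as well.

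We have not tried to minimize the constant $R$. Is reach 2 already PPAD-hard? It would also be interesting to know whether the vote of Section 5 can be built within other problems based on one-parameter path following, such as the curve-crossing and cake-cutting problems of [8].
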